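# Policy Optimization without Policy Evaluation for Convex Dose Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning a good policy from logged continuous treatments requires evaluating policies accurately. When the expected loss is convex in the dose, it does not. For a scalar dose and any $M$ policies that choose from a fixed menu, we find a deterministic policy with regret $O(\sqrt{\log M/n})$, assuming neither smoothness nor realizability. In the same model, evaluating a single policy has minimax error $n^{-1/3}$, and no rule that selects among the candidates beats that rate. Our method averages the candidates' doses, scoring each candidate with a kernel stretched along their disagreement. For $d$-dimensional treatments and $\alpha$-smooth responses, the minimax regret is $n^{-\alpha/(2\alpha+d-1)}$, so optimization saves exactly one treatment dimension over evaluation. Under strong convexity, two runs of the usual kernel optimizer at a fixed bandwidth give the optimal regret $\log M/n$ in every dimension. We also determine the minimax regret for every pair of scalar policies and every covariate distribution.

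## 1 Introduction

Dosing and pricing rules are often chosen from records in which the treatment varied continuously. The rules under consideration are usually coarser than the records. They may prescribe whole tablets, have rounded coefficients, or form a short list of published formulas. The goal is to do as well as the best of them.

Kallus and Zhou [11] estimate the value of each policy by kernel-smoothed inverse propensity weighting (IPW). Their continuous policy optimizer (CPO) then minimizes the estimate. They describe accurate evaluation as a prerequisite for optimization, and CPO inherits the nonparametric error of its estimates. All three outcome models in their experiments have a property that their analysis does not use: the loss is convex in the dose. Is accurate evaluation a prerequisite for such responses?

We show that it is not, provided the learner may give doses that lie between those of the candidates. The table gives the minimax rates for a bounded number of candidates whose doses come from a fixed menu.

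| $\alpha$-smooth response | Evaluating a candidate | Selecting a candidate | Matching the best candidate with any policy |
|---|---|---|---|
| quasi-convex | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d)}$ |
| convex | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d-1)}$ |
| strongly convex | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d)}$ | $n^{-1}$ |

Sec. 2 introduces our methods. Sec. 3 establishes the limits of evaluation and the properties of our kernel. Sec. 4 gives the regret bounds and matching lower bounds, and Sec. 5 applies them to examples. Full proofs are in the Appendix.

## 2 Policy Aggregation Methodology

### 2.1 Problem Setup and Notation

We observe $n$ i.i.d. records $(x_i,t_i,y_i)$, consisting of a covariate in an arbitrary space, a treatment in $\mathcal T=[-1,1]^d$ and a loss in $[0,1]$. The generalized propensity score $Q(t\mid x)$ is known, and $Q_i=Q(t_i\mid x_i)$. The dose response is $r(t,x)=\mathbb E[Y(t)\mid X=x]\in[0,1]$. A policy $\tau$ has value $V_\tau=\mathbb E\,r(\tau(X),X)$.

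The candidates form a class $\Pi$ of $M\ge2$ deterministic policies with doses in $\mathcal D=[-1/2,1/2]^d$. Let $\tau^*$ minimize $V_\tau$ over $\Pi$. The regret of a policy $\hat\tau$, which need not belong to $\Pi$, is $V_{\hat\tau}-V_{\tau^*}$. We do not assume that $\tau^*$ is optimal among all policies.

We write $\|\cdot\|$ for the sup norm, $t^{(l)}$ for coordinates and $\mathbf e$ for the first unit vector. Let $\Delta(x)$ be the smallest distance between two distinct doses in $\{\tau(x):\tau\in\Pi\}$, with $\Delta(x)=\infty$ if all candidates agree. For $\delta\in(0,1]$, the class is *$\delta$-separated* if $\Delta\ge\delta$ everywhere. Any class that chooses from a menu with spacing $\delta$ is $\delta$-separated.

The kernel $K$ is bounded, supported on $[-1,1]^d$ and integrates to one. For $0<h\le1/4$, put $K_h(t)=h^{-d}K(t/h)$. The estimator of [11] is

$$\hat v_\tau=\frac1n\sum_{i=1}^nK_h(t_i-\tau(x_i))\frac{y_i}{Q_i}.$$

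Its bias is at most

$$B_h=\mathbb E\sup_{t\in\mathcal D}|r_h(t,X)-r(t,X)|,\qquad r_h(t,x)=\int K(u)\,r(t+hu,x)\,du.$$

For a failure probability $\varepsilon$, let $\Lambda=\log(2M/\varepsilon)$. Let $N=n/\lfloor\log_2M\rfloor$.

### 2.2 Related Work

The regret bound of [11] has been sharpened to order $\sqrt{\mathrm{VC}(\Pi)/(nh)}+h^\alpha$ for scalar treatments [1], giving $n^{-\alpha/(2\alpha+1)}$. The same exponent appears in doubly robust evaluation [10] and robust pricing [19], and related Sobolev rates for evaluation and regret are known to be sharp [12]. Root-$n$ regret is available if the response has a known finite-dimensional form in the treatment [7], or if the benchmark is replaced by policies smoothed at a fixed bandwidth [13, 15]. We keep the unsmoothed benchmark and a nonparametric response.

Liu et al. [14] show that, in reinforcement learning, selecting a candidate is as hard as evaluation in the worst case. Thm. 1 confirms this in our model, so the gain must come from leaving the class. Di et al. [8] characterize offline bandits over convex sets of reward functions, without covariates and with the best overall action as the benchmark.

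Our first method builds on the kernel approach of Bubeck, Eldan and Lee [6] to bandit convex optimization. Two ideas are theirs: smoothing along the segment from a candidate to the current mean, and adding noise that is dominated in the convex order. They control the variance by sampling from their own kernel, which is impossible with logged data. Our contribution is a kernel whose centered variance is small under a fixed logging policy. We combine it with weights over policies as in [3], and with the logarithmic transform of IPW losses used in [16].

That averaging can beat selection for curved losses is classical [9]. Our second method adapts the two-step star algorithm [2] and its midpoint variants for abstention [5, 17]. The new point is that curvature absorbs the kernel bias, so the bandwidth need not shrink.

### 2.3 Continuous Policy Aggregator

For intuition, take two scalar doses and suppose the loss appears to rise by $\theta$ from the first to the second. A convex curve can hide an upturn of height $2\theta$ and width $1/(n\theta^2)$ at the first dose, but it cannot hide a narrow dip. Moving by that width toward the second dose avoids the upturn and costs $1/(n\theta)$. The smaller of $\theta$ and $1/(n\theta)$ is at most $n^{-1/2}$.

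The following kernel makes this work for many policies at once. Fix a covariate $x$ and a distribution $q$ on $\Pi$. Let $D=\tau(x)$ with $\tau\sim q$, and let $\mu=\mathbb ED$. Let $l$ be the first coordinate that maximizes $\mathbb E|D^{(l)}-\mu^{(l)}|$, and define the *spread vector*

$$s=\mathbb E\big[(D-\mu)\,\mathbb I\{D^{(l)}>\mu^{(l)}\}\big].$$

Take $U\sim\mathrm{Unif}[1/4,3/4]$ and $S\sim\mathrm{Unif}[-1/8,1/8]$, independent of each other and of $D$. For a dose $z\in\mathcal D$, define

$$Z_z=\mu+U(z-\mu)+Ss,\qquad g_z(t)=\mathbb E\,K_h(t-Z_z),\qquad \bar g=\mathbb E\,g_D.$$

Thus $g_z$ is $K_h$ convolved with uniform distributions on two segments. The second segment keeps the kernel wide when $z$ is close to $\mu$, as happens for the middle one of three equally weighted, equally spaced doses.

The *continuous policy aggregator* (CPA) starts from $w_1(\tau)=1$ and makes one pass through the log. At record $i$, it normalizes $w_i$ to a distribution $q_i$, builds the kernels from $(q_i,x_i)$, and sets

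$$\ell_i(\tau)=\frac{y_i}{Q_i}\big(g_{\tau(x_i)}(t_i)-\bar g(t_i)\big),\qquad w_{i+1}(\tau)=\frac{w_i(\tau)}{1+\eta\,\ell_i(\tau)}.$$

It returns the deterministic policy

$$\hat\tau(x)=\frac1n\sum_{i=1}^n\sum_{\tau\in\Pi}q_i(\tau)\,\tau(x).$$

#### 2.3.1 Two-Step Optimizer

Strongly convex responses allow a simpler method. Let $p(\tau,\tau')=\mathbb P(\tau(X)\ne\tau'(X))$, and let $\hat p$ be its empirical version. For a parameter $\gamma>0$, compute

$$\tau_1\in\arg\min_{\tau\in\Pi}\hat v_\tau,\qquad \tau_2\in\arg\min_{\tau\in\Pi}\Big\{\hat v_{(\tau_1+\tau)/2}+\frac\gamma2\,\hat p(\tau_1,\tau)\Big\},$$

and return $(\tau_1+\tau_2)/2$.

#### 2.3.2 Practical Concerns

The following extensions of the bounds in Sec. 4 are proved in Appendix A.7.

**Boundary doses:** Candidates may use all of $\mathcal T$ if $K$ is a symmetric density and each $\tau$ is first shrunk to $(1-h)\tau$. The bias term in Thm. 4 then becomes $h$.

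**Approximate convexity:** If $r$ is only within $\nu$ of a convex response, uniformly, the bound of Thm. 4 grows by $6\nu$.

**Infinite classes:** Suppose a $\delta$-separated class produces at most $G(n)$ dose vectors on any $n$ covariates. After splitting the sample, $M$ may be replaced by $G(2n)$.

## 3 Off-Policy Evaluation Analysis

### 3.1 Limits of Evaluation and Selection

We use the following assumptions.

**Assumption 1** (Unconfoundedness and overlap). $\mathbb E[Y\mid T=t,X=x]=r(t,x)$, and $Q(t\mid x)\ge a$ on $\mathcal T$, where $0<a\le2^{-d}$.

**Assumption 2** (Convexity). For every $x$, the function $r(\cdot,x)$ is convex on $\mathcal T$.

**Assumption 3** (Smoothness $\alpha\ge1$). With $j=\lceil\alpha\rceil-1$, the derivatives of $r(\cdot,x)$ of order $j$ are $(\alpha-j)$-Hölder with constant $L$ on $[-3/4,3/4]^d$.

A convex function from $\mathcal T$ to $[0,1]$ is $4$-Lipschitz on $[-3/4,3/4]^d$. So Assumption 2 implies Assumption 3 with $\alpha=1$ and $L=4$, and gives $B_h\le4h$ when $K\ge0$. In general, Taylor's theorem gives $B_h\le Ch^\alpha$ when the moments of $K$ of orders $1,\dots,j$ vanish. Unless stated otherwise, constants depend only on $d,\alpha,L,a$ and $K$.

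At the best bandwidth, $\hat v_\tau$ and CPO achieve the rate $n^{-\alpha/(2\alpha+d)}$. Convexity does not improve either task.

**Theorem 1.** *Let $\Pi$ consist of the constant policies $z_\pm=\pm\mathbf e/2$, and let $\epsilon_n=n^{-\alpha/(2\alpha+d)}$. For large $n$, the following hold in the worst case over models satisfying Assumptions 1–3.*

*(a) Every estimator of $V_{z_-}$, or of $V_{z_-}-V_{z_+}$, has expected absolute error at least $c\epsilon_n$. Every learner that selects from $\Pi$, even at random, has expected regret at least $c\epsilon_n$. Both claims persist for $\kappa$-strongly convex responses, for any small enough fixed $\kappa>0$.*

*(b) For any fixed finite $\mathcal A\subset\mathcal T$, every learner whose doses lie in $\mathcal A$ has expected regret at least $c_{\mathcal A}\epsilon_n$.*

*(c) If convexity is weakened to quasi-convexity, every learner has expected regret at least $c\epsilon_n$.*

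*Proof outline.* For (a) and (b), we hide a convex upturn at one end of a nearly flat valley. For (c), we hide a dip. See Appendix A.1. ∎

By part (b), any faster method for convex responses must exploit the continuum of treatments, even to compete with two fixed doses.

### 3.2 Bias and Variance of the Stretched Kernel

The scores $\ell_i$ are biased for differences in value, and the bias does not vanish with $h$. They satisfy a one-sided inequality instead.

**Lemma 2.** *For every $z\in\mathcal D$ we have $Z_z\in\mathcal D$. For every bounded convex $f$ on $\mathcal D$,*

$$f(\mu)-f(z)\le2\big(\mathbb Ef(Z_D)-\mathbb Ef(Z_z)\big).$$

Their variance depends on how closely the candidates crowd together, which we measure by

$$\Gamma_h=\min\Big\{\mathbb E\frac1{h+\Delta(X)},\ \max_{\tau\ne\tau'}\mathbb E\frac1{h+\|\tau(X)-\tau'(X)\|}\Big\}.$$

**Lemma 3.** *For every distribution $q$ on $\Pi$, with $C_K=42d\|K\|_1\|K\|_\infty$,*

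$$\mathbb E_X\sum_\tau q(\tau)\int\big(g_{\tau(X)}-\bar g\big)^2dt\le\frac{C_K\,\Gamma_h}{h^{d-1}}.$$

*Proof outline.* The noise $Ss$ is small enough to be paid for by Jensen's inequality, which gives Lemma 2. It is also large enough that $g_z$ extends a distance of order $\mathbb E\|D-z\|$ in some direction. So a kernel is narrow only when the candidates nearly agree, and then centering cancels it. See Appendix A.2. ∎

## 4 Continuous Policy Aggregation

### 4.1 Regret under Convexity

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\Gamma\ge\Gamma_h$ be positive. Put*

$$\sigma^2=\frac{C_K\Gamma}{ah^{d-1}},\qquad R=\frac{2\|K\|_\infty}{ah^d},\qquad \eta=\min\Big\{\frac1{2R},\sqrt{\frac\Lambda{n\sigma^2}}\Big\}.$$

*With probability at least $1-\varepsilon$, CPA satisfies*

$$V_{\hat\tau}-V_{\tau^*}\le4B_h+8\sqrt{\frac{C_K\Gamma\Lambda}{anh^{d-1}}}+\frac{8R\Lambda}n.$$

*When tuned with $\varepsilon=1/2$, it satisfies the same bound in expectation up to a universal factor.*

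*Proof outline.* Lemma 3 bounds the growth of the total weight. By Lemma 2, the weight of $\tau^*$ grows whenever the current mean policy is worse than $\tau^*$ by more than the bias. See Appendix A.3. ∎

The usual bound for CPO corresponds to $\Gamma=1/h$. For a separated class we may take $\Gamma=1/\delta$, which removes one factor of the bandwidth.

**Corollary 5.** *Let $d=1$, let Assumptions 1 and 2 hold, and let $\Pi$ be $\delta$-separated. Use the box kernel with $h=\min\{1/4,\sqrt{\delta\Lambda/(an)}\}$ and $\Gamma=1/\delta$. Then, for a universal $C$, with probability at least $1-\varepsilon$,*

$$V_{\hat\tau}-V_{\tau^*}\le C\sqrt{\frac{\log(2M/\varepsilon)}{a\delta n}}.$$

This is the bound that discrete IPW would give if each menu dose had been logged with probability $a\delta$. Here, almost surely, no menu dose is ever logged.

### 4.2 Minimax Rates

The saving is exactly one dimension, and the dependence on $M$ and $\delta$ is sharp.

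**Theorem 6.** *Let $N\ge1$. Under Assumptions 1–3, the largest minimax expected regret among $\delta$-separated classes of at most $M$ policies is, up to constants,*

$$\min\Big\{N^{-\frac\alpha{2\alpha+d}},\ (\delta N)^{-\frac\alpha{2\alpha+d-1}}\Big\}.$$

*CPA attains this rate.*

*Proof outline.* The upper bound follows from Thm. 4. For the lower bound, we perturb the response throughout a thin tube that contains two doses. See Appendix A.4. ∎

For two scalar policies, we can find the rate with no separation condition.

**Theorem 7.** *Let $d=1$. Fix a covariate distribution and a pair $\Pi=\{\tau_+,\tau_-\}$ whose gap $\rho(x)=|\tau_+(x)-\tau_-(x)|$ is not almost surely zero. Define*

$$\psi(\lambda)=\mathbb E\min\{\rho(X),\ \lambda/\rho(X)\},$$

*and let $\lambda_n$ solve $n\lambda\psi(\lambda)=1$. Under Assumptions 1 and 2, the minimax expected regret is $\psi(\lambda_n)$, up to constants that depend only on $a$.*

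*Proof outline.* We ignore covariates with $\rho<\sqrt{\lambda_n}$ and run CPA on the rest. The lower bound perturbs each response by $\min\{\rho,\lambda_n/\rho\}$. See Appendix A.5. ∎

Dominated convergence gives $\psi(\lambda)=o(\sqrt\lambda)$. Hence every fixed pair has minimax regret $o(n^{-1/3})$, under every covariate distribution.

### 4.3 Regret under Strong Convexity

**Assumption 4.** For every $x$, the function $r(t,x)-\frac\kappa2\|t\|_2^2$ is convex on $\mathcal T$, where $\kappa>0$. For some $\delta\in(0,1]$, all $\tau,\tau'\in\Pi$ satisfy $\mathbb E\|\tau(X)-\tau'(X)\|_2^2\ge\delta^2p(\tau,\tau')$.

The second condition is weaker than $\delta$-separation.

**Theorem 8.** *Let Assumptions 1 and 4 hold. Run the two-step optimizer with the box kernel, $\gamma=\kappa\delta^2/8$ and $h=\gamma/48$. For a universal $C$, with probability at least $1-\varepsilon$, its regret is at most*

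$$\frac{C\,24^d}{a\gamma^{d+1}}\cdot\frac\Lambda n.$$

*Conversely, for small fixed $\kappa$ and $N\ge1$, there is a $1$-separated class of at most $M$ policies on which every learner has worst-case expected regret at least $c/N$, even under Assumption 3.*

*Proof outline.* The kernel bias in comparing two policies is proportional to the probability that they disagree. So is the gain from their midpoint, and at a small fixed bandwidth the gain is larger. See Appendix A.6. ∎

Since $h$ does not shrink, the value estimates used by this method are in general inconsistent.

## 5 Examples

**Outcome models.** The synthetic responses of [11] are $2|x-t|^{1.5}$ and a quadratic in $t$. Both are strongly convex on a bounded dose range. Their warfarin loss $\max(|t-T^*|-0.1T^*,0)$ gives a convex response whatever the conditional law of the therapeutic dose $T^*$, including laws for which the response has kinks.

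**Tablets.** Round the linear rules in $k$ covariates to a menu of $m$ equally spaced scalar doses. This class has $\log G(n)=O(k\log(mn))$. CPA matches its best member to within $O\big(\sqrt{mk\log(mn)/n}\big)$. Under strong convexity, the two-step optimizer has regret $O(k\log n/n)$ for fixed $m$, and it only prescribes midpoints of menu doses.

**Linear rules.** Let $\Pi$ consist of scalar rules $\beta^\top x$ whose coefficient vectors are at Euclidean distance at least $\delta$ from each other. Suppose $\mathbb P(|u^\top X|\le v)\le Av$ for all Euclidean unit vectors $u$ and all $v>0$. Each gap then stochastically dominates $\mathrm{Unif}[0,\delta/A]$, so

$$\Gamma_h\le\frac A\delta\log\Big(1+\frac\delta{Ah}\Big).$$

For fixed $A$ and $\delta$, CPA with $h=\sqrt{\Lambda/n}$ returns a linear rule with regret $O(\sqrt{\Lambda\log n/n})$. The logarithm is necessary. For the rules $\pm x/2$ with $X\sim\mathrm{Unif}[0,1]$, we have $\psi(\lambda)=\frac\lambda2\log(e/\lambda)$ for $\lambda\le1$, and Thm. 7 gives the rate $\sqrt{\log n/n}$.

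## 6 Conclusion

For convex dose responses, a learner can match the best of a separated class of policies more accurately than it can evaluate them. The gain is one treatment dimension under convexity, and under strong convexity the rate is $1/n$ in every dimension.

Some separation is needed: for small $\delta$, the rate in Thm. 6 is the evaluation rate. We have also assumed known propensities, and CPA takes time linear in $M$. An oracle-efficient version, and the sharp dependence on $\kappa$ and $\delta$ in Thm. 8, remain open.

## Appendix

### A.1 Limits of Evaluation: Proof of Theorem 1

All our lower bounds use the two devices below, following the methods of Le Cam and Assouad [18]. Expectations include any randomization by the learner or its policy.

**Testing.** Take uniform logging and Bernoulli outcomes with mean $r=1/2+c_0f$. Here $|f|\le C$ on $\mathcal T$, and $c_0$ is a constant small enough that $r\in[1/4,3/4]$. The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is at most $6c_0^2n\,\mathbb E(f-f')^2(T,X)$.

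If $n\mathbb E(f-f')^2\le C$, then by Pinsker's inequality a small $c_0$ makes the total variation distance at most $1/4$. In that case, nonnegative statistics $W,W'$ with $W+W'\ge\theta$ satisfy

$$\mathbb E_fW+\mathbb E_{f'}W'\ge3\theta/4.\tag{1}$$

**Scaling.** Fix a smooth symmetric density $\varphi$ supported on $\|u\|\le1/16$. If $F$ is convex and Lipschitz on $\mathbb R^d$, then $\Phi=F*\varphi$ is convex, is at least $F$, and has bounded derivatives of every positive order.

Let $b\le1$. Obtain $f$ from $b^\alpha\Phi$ by centering at a point of $\mathcal D$ and dividing each coordinate by a number that is at least $b$. Then $|f|\le Cb^{\alpha-1}\le C$ on $\mathcal T$, and derivatives of order $j\ge1$ are $O(b^{\alpha-j})$. For $\alpha=1$, this makes $f$ Lipschitz. For $\alpha>1$ and $j=\lceil\alpha\rceil-1$, the increments of the order-$j$ derivatives over a step $u$ are at most

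$$C\min\{b^{\alpha-j},\,b^{\alpha-j-1}\|u\|\}\le C\|u\|^{\alpha-j}.$$

So Assumption 3 holds for small $c_0$.

**Part (b).** Take a constant covariate and $b=n^{-1/(2\alpha+d)}$. Let $\mathrm{dist}(u)$ be the distance from $u$ to the ray $\mathbb R_+\mathbf e$, and put

$$H(u)=(\mathrm{dist}(u)-1)_+,\qquad\Psi_0=H*\varphi,\qquad\Psi_1=\max\{H,\,1-u^{(1)}/2\}*\varphi.$$

Then $\Psi_1\ge\Psi_0\ge H$, the function $\Psi_0$ vanishes on the ray, and $\Psi_1(0)\ge1$. Since $-u^{(1)}\le\mathrm{dist}(u)$, the inequality $1-u^{(1)}/2>H(u)$ forces $u^{(1)}<2$ and $\mathrm{dist}(u)<4$. Hence $\Psi_1-\Psi_0$ is bounded and has bounded support.

For $j=0,1$, let

$$f_j(t)=b^\alpha\Big[\Psi_j\Big(\frac{t-z_-}b\Big)+\frac{t^{(1)}+1/2}4\Big].$$

We have $n\mathbb E(f_0-f_1)^2\le Cnb^{2\alpha+d}=C$. For large $n$,

$$f_0(z_-)=0,\qquad f_1(z_-)\ge b^\alpha,\qquad f_0(z_+)=f_1(z_+)=b^\alpha/4.\tag{2}$$

Also, for large $n$, $f_1\ge f_0\ge c'_{\mathcal A}b^\alpha$ on $\mathcal A\setminus\{z_-\}$, with $c'_{\mathcal A}>0$. On the ray $z_-+\mathbb R_+\mathbf e$, this follows from the linear term. Off the ray, it holds because $H((t-z_-)/b)\to\infty$.

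Let $P_j$ be the probability of giving dose $z_-$ under $f_j$. If $P_0\le3/4$, the expected regret under $f_0$ is at least $c_0c'_{\mathcal A}b^\alpha/4$. Otherwise $P_1\ge1/2$, and the expected regret under $f_1$ is at least $c_0(1/2-1/4)b^\alpha$.

**Part (a).** Add $\|t\|_2^2$ to both $f_j$. The responses become $2c_0$-strongly convex, and the added term is equal at $z_+$ and $z_-$. The selection bound is then the argument above with $\mathcal A=\{z_\pm\}$. By (2), each estimand differs by at least $c_0b^\alpha$ between the two models. Applying (1) to the absolute errors gives the estimation bounds.

**Part (c).** Let $\chi$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. The functions $f_\pm(t)=-b^\alpha\chi(\|t-z_\pm\|_2^2/b^2)$ are quasi-convex and obey the same derivative and divergence bounds. For $b<1/2$, their supports are disjoint. So the two regrets of any dose are nonnegative and sum to at least $c_0b^\alpha$. Apply (1). ∎

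### A.2 Bias and Variance: Proofs of Lemmas 2 and 3

**Lemma 2.** Let $I=\mathbb Ef((\mu+D)/2)$. Since $\mathbb E[Z_D\mid D]=(\mu+D)/2$, Jensen's inequality gives

$$\mathbb Ef(Z_D)\ge I\ge f(\mu).\tag{3}$$

We claim that every mean-zero random variable $\zeta\in[-1/2,1/2]$ satisfies $\mu+\zeta s\in\mathcal D$ and

$$\mathbb Ef(\mu+\zeta s)\le I.\tag{4}$$

If $s=0$, this follows from (3). Otherwise $\pi=\mathbb P(D^{(l)}>\mu^{(l)})$ lies in $(0,1)$. The conditional means of $(\mu+D)/2$ on this event and on its complement are $\mu+\theta_+s$ and $\mu+\theta_-s$, where

$$\theta_+=\frac1{2\pi},\qquad\theta_-=-\frac1{2(1-\pi)}.$$

Both points lie in $\mathcal D$, and $[\theta_-,\theta_+]\supset[-1/2,1/2]$. On $[\theta_-,\theta_+]$, the function $\theta\mapsto f(\mu+\theta s)$ lies below its chord. So the left side of (4) is at most the value of the chord at zero, which is

$$\pi f(\mu+\theta_+s)+(1-\pi)f(\mu+\theta_-s)\le I.$$

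This proves the claim. Now write

$$Z_z=Uz+(1-U)(\mu+\zeta s),\qquad\zeta=\frac S{1-U}.$$

Given $U$, the variable $\zeta$ has mean zero and $|\zeta|\le1/2$. Thus $Z_z\in\mathcal D$, and convexity and (4) give $\mathbb Ef(Z_z)\le(f(z)+I)/2$. Combining this with (3),

$$\mathbb Ef(Z_D)-\mathbb Ef(Z_z)\ge\frac{I-f(z)}2\ge\frac{f(\mu)-f(z)}2.\qquad∎$$

**Lemma 3.** Fix $x$, $z$ and $t$, and let $P=\mathbb P(\|Z_z-t\|\le h)$. Given $S$, one coordinate of $Z_z$ is uniform on an interval of length $\|z-\mu\|/2$. Given $U$, coordinate $l$ is uniform on an interval of length $s^{(l)}/4$. Therefore

$$P\|z-\mu\|\le4h,\qquad Ps^{(l)}\le8h.$$

By the choice of $l$, we have $s^{(l)}=\frac12\mathbb E|D^{(l)}-\mu^{(l)}|\ge\mathbb E\|D-\mu\|/(2d)$. Hence

$$P\,(h+\mathbb E\|D-z\|)\le P\,(h+\|z-\mu\|+2ds^{(l)})\le21dh.$$

Since $|g_z(t)|\le\|K\|_\infty h^{-d}P$ and $\int|g_z|\le\|K\|_1$,

$$\int g_z^2\le\frac{C_Kh^{1-d}}{2\,(h+\mathbb E\|D-z\|)}.\tag{5}$$

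Let $\tau,\tau'$ be independent draws from $q$, with doses $D,D'$ at $x$. The quantity to be bounded is $\mathbb EW(X)$, where

$$W(x)=\tfrac12\,\mathbb E\int(g_D-g_{D'})^2\le2\,\mathbb E\Big[\mathbb I\{D\ne D'\}\int g_D^2\Big].\tag{6}$$

If all candidates agree at $x$, then $W(x)=0$. Otherwise each candidate dose $z$ satisfies

$$h+\mathbb E\|D'-z\|\ge\mathbb P(D'\ne z)\,(h+\Delta(x)).$$

Conditioning on $D$ in (6) and using (5) gives $W(x)\le C_Kh^{1-d}/(h+\Delta(x))$. This is the first bound in $\Gamma_h$.

For the second, bound the indicator in (6) by $\mathbb I\{\tau\ne\tau'\}$. For each fixed $\tau$ with $q(\tau)<1$, Jensen's inequality gives

$$\frac{1-q(\tau)}{h+\mathbb E\|D'-\tau(x)\|}\le\frac1{\mathbb E[\,h+\|\tau'(x)-\tau(x)\|\mid\tau'\ne\tau\,]}\le\mathbb E\Big[\frac1{h+\|\tau'(x)-\tau(x)\|}\ \Big|\ \tau'\ne\tau\Big].$$

The conditional law of $\tau'$ does not depend on $x$. Averaging over $X$ and then over $\tau$ finishes the proof. ∎

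### A.3 Regret of the Aggregator: Proof of Theorem 4 and Corollary 5

Let $\mathbb E_i$ denote expectation given the first $i-1$ records. By construction, $|\ell_i|\le R$ and $\sum_\tau q_i(\tau)\ell_i(\tau)=0$. Assumption 1 and Lemma 3 give $\mathbb E_i\sum_\tau q_i(\tau)\ell_i(\tau)^2\le\sigma^2$.

For $|u|\le1/2$, we have $1/(1+u)\le1-u+2u^2$. Since $\eta R\le1/2$, the weights stay positive and

$$\mathbb E_i\sum_\tau w_{i+1}(\tau)\le(1+2\eta^2\sigma^2)\sum_\tau w_i(\tau).$$

By Markov's inequality, with probability at least $1-\varepsilon/2$,

$$\log w_{n+1}(\tau^*)\le\Lambda+2n\eta^2\sigma^2.\tag{7}$$

Put $\bar\ell_i=\mathbb E_i\ell_i(\tau^*)$. The running product of $(1+\eta\ell_i(\tau^*))\exp(-\eta\bar\ell_i)$ is a nonnegative supermartingale that starts at one. So, with probability at least $1-\varepsilon/2$,

$$-\log w_{n+1}(\tau^*)-\eta\sum_i\bar\ell_i\le\Lambda.\tag{8}$$

Let $\mu_i=\sum_\tau q_i(\tau)\tau$. We have $\int g_z(t)r(t,x)\,dt=\mathbb E\,r_h(Z_z,x)$. Applying Lemma 2 to $r(\cdot,X)$ gives

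$$-\bar\ell_i=\mathbb E_i\big[r_h(Z_D,X)-r_h(Z_{\tau^*(X)},X)\big]\ge\tfrac12(V_{\mu_i}-V_{\tau^*})-2B_h.\tag{9}$$

Convexity gives $V_{\hat\tau}\le n^{-1}\sum_iV_{\mu_i}$. Adding (7) and (8) and using (9),

$$V_{\hat\tau}-V_{\tau^*}\le4B_h+\frac{4\Lambda}{n\eta}+4\eta\sigma^2.\tag{10}$$

Substituting $\eta$ proves the high-probability bound. For a fixed $\eta$, inequality (10) holds at every confidence level. Integrating over that level proves the bound in expectation.

For Corollary 5, let $v=\sqrt{\Lambda/(a\delta n)}$. If $h=1/4$, then $v\ge1/4$ and the claim is trivial. Otherwise $B_h\le4h\le4v$ and $\Lambda/(anh)=v$, so all three terms are $O(v)$. ∎

### A.4 Minimax Rate: Proof of Theorem 6

Let $b\in(0,1]$ solve $b^{2\alpha+d-1}\max(b,\delta)=1/N$, and put $\delta'=\max(b,\delta)$. The claimed rate equals $b^\alpha$.

**Upper bound.** Use a kernel with the required vanishing moments, $h=b/4$ and $\Gamma=1/(h+\delta)\le4/\delta'$. The three terms of Thm. 4 are of orders

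$$b^\alpha,\qquad(N\delta'b^{d-1})^{-1/2}=b^\alpha,\qquad(Nb^d)^{-1}=\delta'b^{2\alpha-1}\le b^\alpha.$$

**Lower bound.** Define

$$F_\pm(u)=\max\{\|u\mp\mathbf e/2\|,\ 2\|u\|-1\}.$$

These functions are nonnegative, convex and $2$-Lipschitz, and $F_\pm(\pm\mathbf e/2)=0$. They sum to at least one, differ by at most one, and agree when $\|u\|\ge3/2$. Hence $\Phi_\pm=F_\pm*\varphi$ are nonnegative and satisfy

$$\Phi_\pm(\pm\mathbf e/2)\le\tfrac18,\qquad\Phi_++\Phi_-\ge1,\qquad|\Phi_+-\Phi_-|\le\mathbb I\{\|u\|\le2\}.\tag{11}$$

Put

$$f_\pm(t)=b^\alpha\,\Phi_\pm\big(t^{(1)}/\delta',\ t^{(2)}/b,\ \dots,\ t^{(d)}/b\big).$$

Let $J=\lfloor\log_2M\rfloor$, and let $X$ be uniform on $\{1,\dots,J\}$. Let $\Pi$ contain all maps into $\{\pm\delta'\mathbf e/2\}$. For each sign vector $\omega$, take $r(t,j)=1/2+c_0f_{\omega_j}(t)$.

Two sign vectors that differ in one place satisfy

$$n\mathbb E(f-f')^2\le CN\delta'b^{2\alpha+d-1}=C.$$

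By (1) and (11), the average over $\omega$ of $\mathbb E_\omega f_{\omega_j}(\hat\tau(j))$ is at least $3b^\alpha/8$ for each $j$. The candidate $j\mapsto\omega_j\delta'\mathbf e/2$ achieves at most $b^\alpha/8$. The average regret is therefore at least $c_0b^\alpha/4$. ∎

### A.5 Two Policies: Proof of Theorem 7

The map $\lambda\mapsto\lambda\psi(\lambda)$ is continuous and increases strictly from $0$ to $\infty$, so $\lambda_n$ is well defined. Write $\lambda=\lambda_n$ and $\psi=\psi(\lambda_n)$. Note that $\rho\le1$.

**Upper bound.** If $\lambda>1/4$, then $\psi\ge\mathbb E\rho/4$. Either candidate then has regret at most $4\mathbb E\rho\le16\psi$.

Otherwise, let $E=\{x:\rho(x)\ge\sqrt\lambda\}$. Redefine $\tau_-$ to equal $\tau_+$ off $E$. This changes its value by at most $4\mathbb E[\rho\,\mathbb I_{E^c}]\le4\psi$. Also set the outcomes to zero off $E$, which changes no value difference within the convex hull of the new pair.

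Run CPA with the box kernel and $h=\lambda$. Then

$$B_h\le4\lambda\,\mathbb P(E)\le4\psi,\qquad\Gamma_h\le\mathbb E[\mathbb I_E/\rho]\le\psi/\lambda.$$

With $\Gamma=\psi/\lambda$, the other two terms of Thm. 4 have orders $\sqrt{\psi/(n\lambda)}=\psi$ and $1/(n\lambda)=\psi$.

**Lower bound.** Let $b(x)=\min\{\rho(x),\lambda/\rho(x)\}$ and $\bar\tau=(\tau_++\tau_-)/2$. Set $f_\pm=0$ where $\rho=0$, and elsewhere

$$f_\pm(t,x)=b(x)\,\Phi_\pm\Big(\frac{t-\bar\tau(x)}{\tau_+(x)-\tau_-(x)}\Big).$$

These functions are convex in $t$. They are bounded by a universal constant because $b\le\rho$. By (11),

$$n\mathbb E(f_+-f_-)^2\le2n\,\mathbb E[b^2\rho]\le2n\lambda\psi=2.$$

The statistics $W_\pm=\mathbb E_Xf_\pm(\hat\tau(X),X)$ are nonnegative and sum to at least $\psi$, while $\mathbb Ef_\pm(\tau_\pm(X),X)\le\psi/8$. By (1), the average of the two expected regrets is at least $c_0\psi/4$. ∎

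### A.6 Strong Convexity: Proof of Theorem 8

**Upper bound.** Since $r\in[0,1]$, we have $\kappa\le2$ and $\gamma\le1/4$. Assumption 4 gives

$$V_{(\tau+\tau')/2}\le\tfrac12(V_\tau+V_{\tau'})-\gamma\,p(\tau,\tau').\tag{12}$$

For each ordered pair of candidates, define

$$A_1(\tau,\tau')=\hat v_{\tau'}-\hat v_\tau,\qquad A_2(\tau,\tau')=\hat v_{(\tau+\tau')/2}-\hat v_\tau+\tfrac\gamma2\hat p(\tau,\tau'),$$

and write $p=p(\tau,\tau')$. Each statistic is an average of i.i.d. terms that vanish when $\tau(x_i)=\tau'(x_i)$. With $R_0=1/(a(2h)^d)\ge1$, these terms are bounded by $2R_0$ and have second moment at most $5R_0p$.

By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon$, all these statistics are within

$$C\Big(\sqrt{R_0p\Lambda/n}+R_0\Lambda/n\Big)\le\frac{\gamma p}{12}+\xi,\qquad\xi=\frac{C'R_0\Lambda}{\gamma n},$$

of their means.

On $\mathcal D$, Jensen's inequality and the Lipschitz bound give $0\le r_h-r\le4h=\gamma/12$. These biases cancel wherever the two policies agree. So on the same event,

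$$|A_1-(V_{\tau'}-V_\tau)|\le\frac{\gamma p}6+\xi,\qquad\Big|A_2-\Big(V_{(\tau+\tau')/2}-V_\tau+\frac{\gamma p}2\Big)\Big|\le\frac{\gamma p}6+\xi.$$

Let $p^*=p(\tau_1,\tau^*)$. Since $A_1(\tau^*,\tau_1)\le0$, we get $V_{\tau_1}\le V_{\tau^*}+\gamma p^*/6+\xi$. Since $\tau_2$ minimizes $A_2(\tau_1,\cdot)$,

$$V_{(\tau_1+\tau_2)/2}\le V_{\tau_1}+A_2(\tau_1,\tau_2)+\xi\le V_{\tau_1}+A_2(\tau_1,\tau^*)+\xi\le V_{(\tau_1+\tau^*)/2}+\tfrac23\gamma p^*+2\xi.$$

By (12), the regret is at most $(\frac1{12}-1+\frac23)\gamma p^*+\frac52\xi\le\frac52\xi$. Substituting $2h=\gamma/24$ gives the stated bound.

**Lower bound.** Let $J=\lfloor\log_2M\rfloor\le n$. Give each of the covariates $1,\dots,J$ probability $1/(4n)$, and give the remaining mass to $0$. Let $\Pi$ contain all maps with $\tau(0)=0$ and $\tau(j)\in\{z_\pm\}$ for $j\ge1$. For each sign vector $\omega$, take

$$f(t,0)=\|t\|_2^2,\qquad f(t,j)=\|t-z_{\omega_j}\|_2^2.$$

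Assumption 4 holds for $\kappa\le2c_0$. Covariate $j$ appears in the sample with probability at most $1/4$, so models that differ only in $\omega_j$ are within $1/4$ in total variation. Also $\|t-z_+\|_2^2+\|t-z_-\|_2^2\ge1/2$. Applying (1) at each $j$ shows that the average regret is at least $3c_0J/(64n)$. ∎

### A.7 Extensions

**Boundary doses.** Replace $\mathcal D$ by $(1-h)\mathcal T$, on which $r_h(\cdot,x)$ is convex. Apply Lemma 2 to $r_h$ in (9). This gives (10) for the smoothed values of the shrunken class, with no bias term. Convexity gives $r\le r_h$ and $r_h((1-h)t,x)\le r(t,x)+h$, so returning to the original values costs $h$.

**Approximate convexity.** Apply Lemma 2 and the final averaging step to the convex approximation. This replaces $B_h$ by $B_h+\nu$. Returning to $r$ costs a further $2\nu$.

**Infinite classes.** Take $2n$ records, and keep one policy for each dose vector realized on the first $n$ covariates. At most $G(n)$ policies remain.

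We use the following bound from [4], under its usual measurability conditions. For a family of sets with growth function at most $G$ and for $n\ge8/v$, the probability that some set of mass above $v$ contains none of $n$ sample points is at most $2G(2n)2^{-vn/2}$.

Apply this to the sets $\{\tau\ne\tau^*\}$. With probability at least $1-\varepsilon$, the representative of $\tau^*$ differs from it on mass $O(\log(2G(2n)/\varepsilon)/n)$, so its value is larger by at most that amount. Running either method on the remaining $n$ records gives the claim, with failure probability $2\varepsilon$. ∎
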